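# Choosing Which Fish to Age: Minimax Design for Density Estimation From Covariate Information

Claude

*Autonomous unpublished manuscript*

The age density of a population can be estimated from cheap covariates if, at much greater cost, ages are determined in a reference population that has the same distribution of covariate given age. We ask what can be achieved when the $n$ individuals to be aged are chosen, possibly sequentially, from a pool of $N$ whose covariates have been measured. For polynomially ill-posed problems with an unknown operator, under Sobolev conditions and with a target sample of size at least $N$, we find the minimax rate over all designs and all estimators. The bounds agree up to constants, except near one critical pool size, where they differ by a logarithmic factor. If the covariate has sufficiently high dimension or low smoothness, random ageing suffers a curse of dimensionality that no quantity of cheap data relieves. Ageing close pairs and clusters then improves the rate polynomially, through as many as four phases, and a polynomially large pool removes the curse altogether. A data-driven version, which needs only upper bounds on certain model constants, attains the same rates in probability up to logarithmic factors.

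KEY WORDS: Active learning; Age–length key; Calibration; Curse of dimensionality; Ill-posed problem; Label shift; Minimax rate; Sequential design; Two-phase sampling.

## 1. INTRODUCTION

A fish can be measured in seconds, whereas reading its age requires laboratory work on an otolith. Elmore, Hall, and Troynikov (2006), henceforth EHT, showed how to estimate the age density $g$ of a target population without ageing any of its members. They combined covariate measurements from that population with an aged random sample from a reference population.

The aged sample need not be random, however. A laboratory can measure many reference fish and then decide which otoliths to read. This raises the question that underlies any calibration exercise. How much of the expensive work can be replaced by cheap work, and how should the remainder be allocated?

Let $(\mathbf S,T)$ and $(\mathbf U,V)$ denote covariate and age in the reference and target populations. Assume that $\mathbf S$ given $T$ is distributed as $\mathbf U$ given $V$. If $f$ is the density of $(\mathbf S,T)$ and $g=wf_T$ is that of $V$, then

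$$f_{\mathbf U}=Kw,\qquad (Kh)(\mathbf s)=\int f(\mathbf s,t)h(t)\,dt. \tag{1}$$

Both $K$ and $w$ are unknown. We observe the covariates of $N$ reference fish and $m\ge N$ target fish, and may learn the ages of $n\le N$ of the former.

Suppose that $w$ and $f_T$ have $\beta>\frac12$ derivatives, that $K$ is ill-posed of degree $a$, and that it produces functions with $r$ derivatives in a $p$-variate covariate. Section 2.1 makes these conditions precise. Put $\kappa=ap/r$. We show that under random ageing the minimax mean integrated squared error (MISE) is of order

$$n^{-2\beta/(2\beta+2a+1)}+n^{-4\beta/(2\beta+4a+1+\kappa)}, \tag{2}$$

however large $N$ and $m$ may be. The first term is the classical rate for an inverse problem with a known operator. The second is the cost of learning $K$, and it dominates when $\kappa>2\beta+1$.

Our main result shows that this cost can be paid entirely in cheap data. With a suitable design the second term disappears once $N\ge n^{(\kappa+2a)/(2\beta+2a+1)}$, and no smaller exponent suffices. We also obtain the minimax rate for the intermediate pool sizes, with a logarithmic gap near one of them. The lower bounds apply to every sequential design.

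Equation (1) is now widely studied under the name of target shift, or label shift (Zhang, Schölkopf, Muandet, and Wang 2013; Kim, Zhang, Zhao, and Tian 2024). Liu and Guo (2026) obtained rates for $w$ in a reproducing kernel norm under a source condition, and Liu, Wang, and Han (2026) developed sieve estimators. In all of this work the labeled sample is random. The same is true of the analyses of instrumental regression by Hall and Horowitz (2005) and Chen and Reiss (2011), where the first term in (2) is the optimal rate.

Two-phase design goes back to Neyman (1938). Lai (1993) treated age–length keys, and Kluger and Bates (2026) give a recent general account. That literature concerns finitely many parameters, and design reduces an asymptotic variance. In ordinary regression over Hölder classes, sequential design does not change the minimax rate either (Castro, Willett, and Nowak 2005).

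The closest precedents for our results concern replication in simulation experiments. Sun, Apley, and Staum (2011) optimized the number of replicates for estimating the variance of a conditional expectation. Zheng and Wang (2026) found polynomial savings from replication in a testing problem, and bounded sequential policies by a maximal inequality for posterior means, a device that also appears in our lower bound. In their experiments an input can be revisited. A fish has only one age, so approximate replicates must be found within a finite pool, and this constraint produces our phases.

Several other ingredients are borrowed. Cross-products of independent subsamples come from instrumental variable estimation (Angrist and Krueger 1995; Bibaut, Kallus, and Lal 2024). Our screening step implements leverage sampling (Drineas, Mahoney, and Muthukrishnan 2006) when the leverages are unobserved. Rates resembling the second term in (2), and lower bounds based on random signs, are familiar from the estimation of functionals (Robins, Tchetgen Tchetgen, Li, and van der Vaart 2009).

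## 2. METHODOLOGY

### 2.1 Overview

Covariates lie in $[0,1]^p$ and ages in $[0,1]$, and all fish are sampled independently. A *design* reveals at most $n$ of the reference ages, one at a time. Each choice may depend on all $N+m$ covariates, on the ages already revealed, and on external randomization.

Let $e_1\equiv1,e_2,\ldots$ be an orthonormal basis of $L_2[0,1]$ such that

$$\sup_t\sum_{j\le J}|e_j(t)|\le C_0J^{1/2}\quad\text{for all }J. \tag{3}$$

Put $h_j=\int he_j$ and $\|h\|_u^2=\sum_j j^{2u}h_j^2$. The wavelets of Cohen, Daubechies, and Vial (1993) satisfy (3), after a rotation of the coarsest level to make $e_1$ constant, and for them $\|\cdot\|_u$ is a Sobolev norm. We write $\|\cdot\|$ for $L_2$ and operator norms, $|\cdot|$ for Euclidean length, and $H^r$ for the usual Sobolev space on $[0,1]^p$.

Fix $a>\frac12$, $\beta>\frac12$, $0<r\le ap$, and $L\ge1$. Let $\mathcal F$ be the class of pairs $(f,w)$ for which $f$ and $g=wf_T$ are densities and the following hold:

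**(C1)** $f\le L$, $\ 0\le w\le L$, $\ \|f_T\|_\beta\le L$, and $\|w\|_\beta\le L$.

**(C2)** $L^{-1}\|h\|_{-a}\le\|Kh\|\le L\|h\|_{-a}$ for all $h\in L_2[0,1]$.

**(C3)** $\|Kh\|_{H^r}\le L\|h\|$ for all $h\in L_2[0,1]$.

Condition (C2) is a link condition of the kind used by Chen and Reiss (2011). It implies that the eigenvalues of $K^*K$, which is the operator $B$ of EHT, are of order $j^{-2a}$. Condition (C3) holds if $f$ has $r$ bounded derivatives in $\mathbf s$, as EHT assumed. The restrictions $a>\frac12$ and $r\le ap$ are needed for the three conditions to be compatible.

The idea behind our design can be seen in EHT's formulas (12) and (13). Their estimators of $K^*K$ and $K^*f_{\mathbf U}$ are sums over pairs of fish whose covariates lie within a bandwidth of one another. The age of a fish with no close neighbor never enters those sums.

Accordingly, divide the covariate space into $D$ cells, and approximate $w$ by $J$ basis functions. About $J^\kappa$ cells suffice to resolve those functions. If the data yield $P$ usable pairs of fish sharing a cell, then the variance is of order $J^{4a+1}/P$, provided that cells contribute no more than about $J^{2a}$ fish each. Random ageing gives $P\approx n^2/D$ pairs of aged fish. Concentrating on some of the cells can give far more.

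The risk in doing so is that much of the information may reside in a few cells, whose locations are unknown. We locate these by a preliminary screening.

### 2.2 The Design

A *run* is specified by an integer $J$ and a power $D$ of $2^p$. Partition $[0,1]^p$ into $D$ equal cubes, indexed by $k$. Define $\phi(t)=(j^ae_j(t))_{j\le J}$ and

$$M=N/8,\qquad \lambda=M/D,\qquad \tau=J^{2a+1}/\lambda,\qquad \ell=\log n,$$

$$\pi=\min\Big\{1,\frac{c_0n}{M\min(1,\lambda)}\Big\},\qquad P=\pi D\lambda^2=\min\{M\lambda,\ c_0n\max(1,\lambda)\}, \tag{4}$$

where $c_0\in(0,1]$ is a small constant depending only on $L$.

Split the reference pool into quarters. From the first three take samples 0, 1, and 2, with independent Poisson$(M)$ sizes. Take an independent Poisson$(M)$ number of target fish as well.

*Screening.* Put $t_i^2=2^i\ell^4\tau$ and $\pi_i=\min(1,2^i\pi)$. Let $I$ be the least $i\ge0$ with $t_i\ge LJ^a$. Draw independent Bernoulli$(\pi_i)$ variables $\eta_{ik}$, for $0\le i\le I$ and all $k$.

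If $I=0$, put $W_k=\eta_{0k}/\pi$; no screening is needed. Otherwise, for each $(i,k)$ with $\eta_{ik}=1$, age each fish of sample 0 in cell $k$ independently with probability $2^{-i}\ell^{-2}$. Let $X_{ik}$ be the sum of $\phi(T)$ over these fish, divided by $\lambda_i=2^{-i}\ell^{-2}\lambda$. Say that $(i,k)$ *passes* if $|X_{ik}|\le2t_i$ and, when $i\ge1$, also $|X_{ik}|\ge t_i/2$. Put

$$W_k=\sum_{i=0}^I\pi_i^{-1}\eta_{ik}\,1\{(i,k)\text{ passes}\}.$$

*Main stage.* Select the cells that have $W_k>0$, contain a fish of sample 1, and contain a fish of sample 2 or of the target sample. Age all fish of samples 1 and 2 in these cells.

Finally, age $\lfloor n/4\rfloor$ fish taken at random from the fourth quarter. The run is *abandoned* if a Poisson size exceeds the number of fish available, or as soon as screening and the main stage together would require more than $n/2$ ages.

### 2.3 The Estimator

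Let $Z_k$ and $Z_k'$ be $\lambda^{-1}$ times the sums of $\phi(T)$ over the fish in cell $k$ from samples 1 and 2. Let $Y_k$ be $\lambda^{-1}$ times the target count in that cell. Define

$$\widehat G=\frac1D\sum_kW_kZ_kZ_k'^{\,\mathrm T},\qquad \hat y=\frac1D\sum_kW_kZ_kY_k,\qquad \hat w=\phi^{\mathrm T}\widehat G^{-1}\hat y. \tag{5}$$

Unselected cells contribute 0, so (5) uses only ages that have been read.

Let $\hat f_T$ be the $J$-term orthogonal series estimator computed from the fourth quarter. Truncate $\hat w$ and $\hat f_T$ to $[0,L]$, and put $\hat g=\hat w\hat f_T$.

As a diagnostic, let $\zeta$ be the minimum of 1 and the smallest singular value of $\widehat G$. If the run is abandoned or $\widehat G$ is singular, put $\zeta=0$ and $\hat g=0$.

## 3. EMPIRICAL CHOICE OF DESIGN AND SMOOTHING PARAMETERS

The best $J$ and $D$ depend on $a$, $\beta$, and $r$. The following rule requires only $L$ and a number $\bar a\ge\max(a,\kappa)$. Its last step is a comparison of the type introduced by Goldenshluger and Lepski (2011). Begin by discarding reference fish, if necessary, so that $N\le\lceil n^{1+\bar a}\rceil$.

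1. Reserve a quarter of the pool, and from it age two independent random samples of Poisson$(n/20)$ size, stopping if more than $n/4$ ages are needed. Let $J_0=\lceil n^{1/(8\bar a)}\rceil$, and let $D_0$ be the least power of $2^p$ exceeding $n^{1/2}$. Compute $\widehat G$ from these samples with $D=D_0$, $\lambda=n/(20D_0)$, $W_k\equiv1$, and $\phi=(e_j)_{j\le J_0}$. If $\zeta_0$ is its smallest singular value, put $\hat a=-\log\zeta_0/(2\log J_0)$.

2. Using the remaining pool, with $\hat a$ in place of $a$, carry out one run with budget $\lfloor n/\ell^3\rfloor$ for each $\omega=(J,D)$ such that $J$ is a power of 2 and the parameters of the run satisfy (6) below. The runs may share fish. Stop if the overall budget is exhausted. Call $\omega$ *admissible* if its diagnostic is at least $1/\ell$.

3. For admissible $\omega$, define
$$v_\omega=\ell^3(J^{4\hat a+1}/P)^{1/2},\qquad \Gamma_\omega=\max_{\omega'}\big(\|\hat g_\omega-\hat g_{\omega'}\|-v_{\omega'}\big)_+,$$
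where the maximum is over admissible $\omega'=(J',D')$ with $J'\ge J$. Let $\tilde g$ be the estimator that minimizes $v_\omega+\Gamma_\omega$, or 0 if there is none.

## 4. THEORETICAL PROPERTIES

Positive constants $c,C,C_1,\ldots$, and the meaning of "large $n$," depend only on $a,\beta,r,p,L$, the basis, and any fixed $\epsilon$ or $\bar a$ appearing in a statement. In particular, they do not depend on $N$ or $m$.

### 4.1 Performance of a Single Run

Let $Q_D$ be the orthogonal projection onto functions that are constant on each cell.

**Proposition 1.** *Assume (C1) and (C2), that $n\le N\le m$ with $n$ large, and that*

$$\lambda\le J^{2a},\qquad \delta\equiv\ell^4J^{4a+2}/P\le1. \tag{6}$$

*Then*

$$E\big(\zeta^2\|\hat g-g\|^2\big)\le C\big(J^{4a+1}/P+J^{-2\beta}\big). \tag{7}$$

*If in addition*

$$\|Q_DKh\|\ge(4L)^{-1}\|h\|_{-a}\quad\text{for all }h\in\operatorname{span}(e_1,\ldots,e_J), \tag{8}$$

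*then $\Pr\{\zeta<1/(32L^2)\}\le C\delta$.*

No bias term involving the cell width appears in (7), because (1) remains exact after averaging over cells. The cells need only be fine enough for (8).

### 4.2 The Minimax Rate Over All Designs

Define
$$R(n,N,m)=\inf\ \sup_{\mathcal F}E\|\hat g-g\|^2,$$
where the infimum is over all designs and all estimators. Put $\nu=2\beta+4a+1$, recall that $\kappa=ap/r$, and let

$$J_*=\min\Big[n^{1/(\nu-2a)},\ \ N^{2/(\nu+\kappa)},\ \ \max\big\{n^{1/\nu},\,(nN)^{1/(\nu+\kappa)}\big\}\Big]. \tag{9}$$

**Theorem 1.** *Let $a,\beta>\frac12$ and $0<r\le ap$, and let $L$ exceed a constant depending only on $a,\beta,r,p$, and the basis. For large $n$ and all $m\ge N\ge n$,*

$$c\,(\log n)^{-2\beta/\nu}J_*^{-2\beta}\le R(n,N,m)\le CJ_*^{-2\beta}. \tag{10}$$

*The logarithmic factor may be omitted if $N=n$, or if $N\notin[n^{\kappa/\nu-\epsilon},n^{\kappa/\nu+\epsilon}]$ for a fixed $\epsilon>0$. The lower bounds remain valid if $f_{\mathbf S}$ and $f_{\mathbf U}$ are known.*

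To interpret the theorem, let $N\asymp n^\mu$ and suppose first that $\kappa>\nu$. There are four phases, and the orders below are exact except possibly at $\mu=\kappa/\nu$.

| Pool size | Minimax MISE | Fish aged in the main stage |
|---|---|---|
| $1\le\mu\le\frac{\nu+\kappa}{2\nu}$ | $N^{-4\beta/(\nu+\kappa)}$ | A fixed fraction of all close pairs |
| $\frac{\nu+\kappa}{2\nu}\le\mu\le\frac\kappa\nu$ | $n^{-2\beta/\nu}$ | As many close pairs as the budget allows |
| $\frac\kappa\nu\le\mu\le\frac{\kappa+2a}{\nu-2a}$ | $(nN)^{-2\beta/(\nu+\kappa)}$ | Clusters whose size grows with $N$ |
| $\mu\ge\frac{\kappa+2a}{\nu-2a}$ | $n^{-2\beta/(2\beta+2a+1)}$ | Clusters of size about $J_*^{2a}$ |

In the first phase, ageing $n$ well-chosen fish gives the same rate as ageing all $N$. In the second, close pairs are plentiful but large clusters do not yet occur, and enlarging the pool does not improve the rate. In the third, cheap and expensive observations are interchangeable, in that only the product $nN$ matters. In the fourth, neither $p$ nor $r$ affects the rate.

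If $2\beta+1<\kappa\le\nu$, only the last two phases occur. If $\kappa\le2\beta+1$, only the last occurs, and design cannot improve the rate.

**Corollary 1.** *Under the conditions of Theorem 1, if the aged fish must be a simple random subsample of the pool, then the minimax MISE is of order (2), uniformly in $m\ge N\ge n$.*

For example, take $a=\beta=r=1$ and $p=6$. Random ageing gives $n^{-4/13}$ with any amount of cheap data, whereas design gives $n^{-2/5}$ as soon as $N\ge n^{8/5}$.

The gain is not an artifact of the form of (C3). Let $r$ be an integer, and require in addition that the derivatives of $f$ in $\mathbf s$, up to order $r$, be bounded by $L$. The upper bounds still apply. The lower bounds hold with $\kappa$ replaced by $\kappa'=(a-\frac12)p/r$, provided that $\kappa'>1$; see Section A.5. Thus design gives a polynomial gain in this class too, whenever $\kappa'>2\beta+1$.

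With a large enough pool, smoothness in the covariate is not needed at all.

**Corollary 2.** *There are a design and an estimator, depending on the model only through $a$, $\beta$, and $L$, with the following property. For every $(f,w)$ satisfying (C1) and (C2), and all large $n$, there is a finite $N_0(n,f)$ such that $E\|\hat g-g\|^2\le Cn^{-2\beta/(2\beta+2a+1)}$ whenever $m\ge N\ge N_0(n,f)$.*

### 4.3 Performance of the Empirical Rule

**Theorem 2.** *Let $a,\beta>\frac12$, $0<r\le ap$, and $\bar a\ge\max(a,\kappa)$. The procedure in Section 3 uses at most $n$ ages, and as $n\to\infty$,*

$$\sup_{m\ge N\ge n}\ \sup_{\mathcal F}\ \Pr\big\{\|\tilde g-g\|^2>C(\log n)^9J_*^{-2\beta}\big\}\to0.$$

We have not tried to minimize the power of the logarithm here, and we do not determine the exact logarithmic factor in (10) near $N=n^{\kappa/\nu}$. Exponentially ill-posed operators, and pools much larger than the target sample, are outside the scope of the minimax theorem.

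## APPENDIX: PROOFS

### A.1 Resolution of the Partition

**Lemma A.1.** *Under (C2) and (C3), there is a constant $C_1$ such that (8) holds whenever $D\ge C_1J^\kappa$.*

*Proof.* Poincaré's inequality on each cell, followed by interpolation, gives $\|F-Q_DF\|\le CD^{-u/p}\|F\|_{H^u}$ for $0\le u\le1$. When $r>1$, combine the case $u=1$ with the inequality $\|F\|_{H^1}\le C\|F\|^{1-1/r}\|F\|_{H^r}^{1/r}$ and Young's inequality. For every $r>0$ we obtain

$$\|F-Q_DF\|\le\tfrac12\|F\|+CD^{-r/p}\|F\|_{H^r}.$$

Take $F=Kh$ with $h\in\operatorname{span}(e_1,\ldots,e_J)$, so that $\|h\|\le J^a\|h\|_{-a}$. Then
$$\|Q_DKh\|\ge\{(2L)^{-1}-CLD^{-r/p}J^a\}\|h\|_{-a},$$
and $D^{-r/p}J^a\le C_1^{-r/p}$. ∎

### A.2 Proof of Proposition 1

We analyze an idealized run with an unlimited supply of fish and no budget limit. The actual run coincides with it unless abandoned. By (4) and (6),

$$\tau\ge J,\qquad P\le nJ^{2a},\qquad \delta=\frac{\ell^4\tau^2}{\pi D}\ge\frac{J^{2a+2}}n. \tag{A.1}$$

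In particular, $J\le n$.

*Step 1: Population quantities.* Let $f_k(t)$ be the average of $f(\mathbf s,t)$ over cell $k$, and put $x_k=\int\phi f_k$. Because $f_k\le L$, Bessel's inequality gives $|x_k|\le LJ^a$.

For a vector of weights $W$, write $G(W)=D^{-1}\sum_kW_kx_kx_k^{\mathrm T}$. Let $G$ be this matrix with unit weights. Put $z=(j^{-a}w_j)_{j\le J}$, and let $\rho_k$ be the value of $Q_DK(w-z^{\mathrm T}\phi)$ on cell $k$.

For $y\in\mathbb R^J$ we have $y^{\mathrm T}Gy=\|Q_DK(y^{\mathrm T}\phi)\|^2$ and $\|y^{\mathrm T}\phi\|_{-a}=|y|$. Hence (C1) and (C2) give

$$\|G\|\le C,\qquad \frac1D\sum_k|x_k|^2\le CJ,\qquad \frac1D\sum_k\rho_k^2\le CJ^{-2a-2\beta}. \tag{A.2}$$

Under (8), the smallest eigenvalue of $G$ is at least $1/(16L^2)$.

Put $\varepsilon_k=Y_k-z^{\mathrm T}Z_k'$. The variables $Z_k,Z_k',Y_k$, over all $k$, are mutually independent and independent of the screening. By (1) and the moment formulas for Poisson sums,

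$$EZ_k=x_k,\quad E|Z_k-x_k|^2\le L\tau,\quad E\varepsilon_k=\rho_k,\quad \operatorname{var}\varepsilon_k\le C/\lambda. \tag{A.3}$$

Also, $Z_k'$ is distributed as $Z_k$.

*Step 2: Screening.* Let $\mathcal E$ be the event that $|X_{ik}-x_k|\le t_i/8$ for every screened pair $(i,k)$. If $I=0$, this is the whole sample space.

If $I\ge1$, then $t_I^2\le2L^2J^{2a}$, that is, $2^I\ell^4J\le2L^2\lambda$. For large $n$ it follows that $2^I\le\lambda$ and $I\le C\ell$.

We use Bernstein's inequality for Poisson sums (Reynaud-Bouret 2003): a centered sum with variance at most $v$ and terms bounded by $b$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2by/3)\}$. For a coordinate of $X_{ik}$, take
$$v=LJ^{2a}/\lambda_i,\qquad b=C_0J^{a+1/2}/\lambda_i,\qquad y=t_i/(8J^{1/2}).$$
Since $\lambda_it_i^2=\ell^2J^{2a+1}$ and $t_i\le2LJ^a$, the probability is at most $2e^{-c\ell^2}$.

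The expected number of screened pairs is at most $2^{I+1}\pi D\le2\pi M\le2n$, and the $\eta_{ik}$ are independent of the fish. Therefore
$$\Pr(\mathcal E^c)\le4nJe^{-c\ell^2}\le n^{-1}.$$

Let $\mathcal I_k$ be the set of $i\le I$ such that $|x_k|\le3t_i$ and either $i=0$ or $|x_k|\ge t_i/3$. It has at most eight elements. It contains $i(k)$, the least $i$ with $|x_k|\le t_i$.

On $\mathcal E$, a screened pair $(i,k)$ can pass only if $i\in\mathcal I_k$. It does pass if $i=i(k)$, because $|x_k|>t_i/\sqrt2$ when $i=i(k)\ge1$. Thus on $\mathcal E$,

$$W_k^-\equiv\frac{\eta_{i(k),k}}{\pi_{i(k)}}\ \le\ W_k\ \le\ W_k^+\equiv\sum_{i\in\mathcal I_k}\frac{\eta_{ik}}{\pi_i}. \tag{A.4}$$

This also holds when $I=0$. Note that $EW_k^-=1$, $EW_k^+\le8$, and $E(W_k^+)^2\le64/\pi$.

If $i\in\mathcal I_k$ and $\pi_i<1$, then

$$\frac{|x_k|^2}{\pi_iD}\le\frac{9\ell^4\tau}{\pi D}\le\frac{9\delta}J. \tag{A.5}$$

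Terms with $\pi_i=1$ are nonrandom. Writing $\|\cdot\|_F$ for the Frobenius norm, we deduce from (A.2) and (A.5) that

$$E\|G(W^\pm)-EG(W^\pm)\|_F^2\le\sum_k\sum_{i\in\mathcal I_k:\,\pi_i<1}\frac{|x_k|^4}{\pi_iD^2}\le C\delta. \tag{A.6}$$

In particular, $E\|G(W^+)\|\le C$. By (A.5), conditioning on $\eta_{ik}=1$ raises this expectation by at most 9. Consequently,

$$E\{W_k^+\|G(W^+)\|\}=\sum_{i\in\mathcal I_k}E\{\|G(W^+)\|\mid\eta_{ik}=1\}\le C. \tag{A.7}$$

*Step 3: Proof of (7).* We have $\hat y-\widehat Gz=D^{-1}\sum_kW_kZ_k\varepsilon_k$. Conditional on the screening, its mean is $D^{-1}\sum_kW_kx_k\rho_k$. By the Cauchy–Schwarz inequality, the squared length of this mean is at most
$$\|G(W)\|\,D^{-1}\sum_kW_k\rho_k^2.$$
By (A.2), (A.4), and (A.7), the expectation of this quantity on $\mathcal E$ is at most $CJ^{-2a-2\beta}$.

By (A.3), the trace of the conditional covariance is at most
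$$CD^{-2}\sum_kW_k^2\{(|x_k|^2+\tau)/\lambda+\tau\rho_k^2\}.$$
Using $J\le\tau$ and $J^{-2a}\le1/\lambda$, we bound its expectation on $\mathcal E$ by $C\tau/(\pi D\lambda)=CJ^{2a+1}/P$. Hence

$$E\big(|\hat y-\widehat Gz|^21_{\mathcal E}\big)\le C\big(J^{2a+1}/P+J^{-2a-2\beta}\big).$$

Next, truncation does not increase the errors, so

$$\zeta\|\hat g-g\|\le LJ^a|\hat y-\widehat Gz|+L^2J^{-\beta}+L\|\hat f_T-f_T\|.$$

We have $E\|\hat f_T-f_T\|^2\le C(J/n+J^{-2\beta})$. The loss never exceeds $L^4$, so $\mathcal E^c$ contributes at most $L^4/n$. Since $J/n\le J^{2a+1}/P$ by (A.1), result (7) follows.

*Step 4: The budget.* Let $A_k$ be the number of ages that the main stage requires in cell $k$ if $W_k>0$. The counts $n_1,n_2,n_U$ of the three relevant samples in that cell are independent Poisson variables with means at most $L^2\lambda$. Moreover,
$$A_k\le\min\{n_1+n_2,\ 2n_1(n_2+n_U)\}.$$
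Thus $EA_k\le C\lambda\min(1,\lambda)$ and $EA_k^2\le C\lambda^2$, with $C$ depending only on $L$.

If $1\le i\in\mathcal I_k$, then $2^i\le9|x_k|^2/(\ell^4\tau)$. Hence, by (A.2), for large $n$,
$$\sum_k\Pr(W_k^+>0)\le\pi D(1+C\ell^{-4})\le2\pi D.$$

Let $A_k'$ be the number of ages used for screening in cell $k$. It vanishes unless $I\ge1$, in which case $\lambda\ge1$. Since $\pi_i\lambda_i\le\pi\lambda/\ell^2$ and $I\le C\ell$, for large $n$ we have

$$EA_k'\le\pi\lambda,\qquad E(A_k')^2\le(I+1)\sum_i\pi_i(L\lambda_i+L^2\lambda_i^2)\le C\pi\lambda^2.$$

On $\mathcal E$, the number of ages required is at most $\sum_k(A_k1\{W_k^+>0\}+A_k')$, a sum of independent terms. Its mean is at most $C\pi M\min(1,\lambda)\le Cc_0n$, and we choose $c_0$ to make this at most $n/4$. Its variance is at most $CP\le CnJ^{2a}$.

By Chebyshev's inequality and (A.1), the sum exceeds $n/2$ with probability at most $C\delta$. A Poisson size is too large with probability at most $Ce^{-cN}$. So the run is abandoned with probability at most $C\delta$.

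*Step 5: Invertibility.* Conditional on the screening, $\widehat G$ has mean $G(W)$. By (A.2)–(A.4),

$$E\{\|\widehat G-G(W)\|_F^21_{\mathcal E}\}\le\frac C{\pi D^2}\sum_k(\tau^2+\tau|x_k|^2)\le C\delta.$$

On $\mathcal E$, the matrix $G(W)-G(W^-)$ is nonnegative definite. Under (8), the smallest singular value of $\widehat G$ is therefore at least

$$(16L^2)^{-1}-\|G(W^-)-G\|-\|\widehat G-G(W)\|.$$

Markov's inequality, (A.6), and Step 4 complete the proof. ∎

### A.3 The Upper Bound in Theorem 1

Take $J=\lfloor J_*\rfloor$. Let $D$ be the least power of $2^p$ that is at least $\max(C_1J^\kappa,M/J^{2a})$. Then (8) holds, $\lambda\le J^{2a}$, and $\lambda\asymp\min(N/J^\kappa,J^{2a})$. By (9) and $N\ge n$,

$$M\lambda\asymp\min(N^2/J^\kappa,\,NJ^{2a})\ge J^\nu,$$
$$n\max(1,\lambda)\asymp\min\{\max(n,\,nN/J^\kappa),\,nJ^{2a}\}\ge J^\nu.$$

Thus $P\ge cJ^\nu$, which gives $J^{4a+1}/P\le CJ^{-2\beta}$ and $\delta\le C\ell^4J^{1-2\beta}$. Since $\beta>\frac12$ and $J\ge n^c$, condition (6) holds for large $n$.

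Fix an integer $q>2\beta/(2\beta-1)$. Divide both samples and the budget into $q$ equal parts, and carry out $q$ independent runs, with $D$ chosen as above for the reduced pool. This changes only the constants. Report the first estimator with $\zeta\ge1/(32L^2)$, or 0 if there is none. By Proposition 1, the risk is at most
$$CJ^{-2\beta}+L^4(C\delta)^q\le CJ_*^{-2\beta}.\qquad\blacksquare$$

### A.4 The Lower Bound in Theorem 1

*Step 1: Building blocks.* Let $J\ge2$ be an integer, to be chosen in Step 5. Let $D$ be the least power of $2^p$ that is at least $C_2J^\kappa$, where $C_2\ge1$.

Let $\Xi=(\xi_{kj})$ be a $D\times J$ matrix of independent fair signs, with columns indexed by $\mathcal J=\{J+1,\ldots,2J\}$. Its singular values all lie within $C\sqrt J+y$ of $\sqrt D$ with probability at least $1-2e^{-cy^2}$ (Vershynin 2012, thm. 5.39). Since $\kappa\ge1$, we may choose $C_2$ so that the event
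$$\Omega=\{\text{all singular values of }D^{-1/2}\Xi\text{ lie in }[\tfrac12,2]\}$$
has probability at least $1-2e^{-J}$.

Take compactly supported orthonormal tensor product wavelets of regularity greater than $r$. For each $d\in\{1,2^p,4^p,\ldots\}$, divide $[0,\frac12]^p$ into $d$ equal cubes. In each cube select one wavelet supported there, at a level a fixed amount finer than that of the cube, and multiply it by $d^{-1/2}$. The resulting functions are uniformly bounded.

For each $d$, combine these $d$ functions using the rows of a $\pm1$ Hadamard matrix. List the results, in order of increasing $d$, as $\psi_2,\psi_3,\ldots$. They are orthonormal and uniformly bounded, and they integrate to 0.

Make the same selection in $[\frac12,1]^p$ for $d=D$ only, without combining. This gives bounded functions $B_1,\ldots,B_D$, with disjoint supports of volume at most $1/D$, such that $\int B_k=0$ and $\int B_k^2=1/D$. The wavelet characterization of $H^r$ (Meyer 1992) gives

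$$\Big\|\sum_jy_j\psi_j+\sum_ky_k'B_k\Big\|_{H^r}^2\le C\Big(\sum_jj^{2r/p}y_j^2+D^{2r/p-1}\sum_ky_k'^2\Big). \tag{A.8}$$

*Step 2: The family.* Put $\sigma=J^{-a}$ and $\gamma=c_1J^{-\beta-1/2}$, where $0<c_1\le1$. For $\theta\in\{-1,1\}^{\mathcal J}$, define

$$w=1+c_2\Big(e_2+\gamma\sum_{j\in\mathcal J}\theta_je_j\Big),$$

$$f(\mathbf s,t)=1+c_2\sum_{j\ge2,\,j\notin\mathcal J}j^{-a}\psi_j(\mathbf s)e_j(t)+c_2\sigma\sum_k\sum_{j\in\mathcal J}\xi_{kj}B_k(\mathbf s)\{e_j(t)-\gamma\theta_je_2(t)\}. \tag{A.9}$$

By (3) and $a>\frac12$, we may fix $c_2>0$, independently of $J$ and $c_1$, so that in each formula the absolute values of the terms other than 1 sum to at most $\frac14$. Then $f$ is a density with $f_{\mathbf S}\equiv f_T\equiv1$, the function $g=w$ is a density, and (C1) holds for large $L$.

For $h\in L_2$, put $y_j=h_j-\gamma\theta_jh_2$ for $j\in\mathcal J$. Then

$$Kh=h_1+c_2\sum_{j\ge2,\,j\notin\mathcal J}j^{-a}h_j\psi_j+c_2\sigma\sum_k(\Xi y)_kB_k. \tag{A.10}$$

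The three parts are orthogonal. On $\Omega$, the last has squared norm within a factor 4 of $c_2^2\sigma^2|y|^2$. Since $|y-(h_j)_{j\in\mathcal J}|\le|h_2|$, and $h_2$ is controlled by the second part, (C2) follows. Condition (C3) follows from (A.8), because $r/p\le a$ and $D^{r/p}\sigma\le C$. Thus on $\Omega$ we have $(f,w)\in\mathcal F$, once $L$ exceeds a constant independent of $J$ and $c_1$.

For $h=w$ we have $y=0$, so that
$$f_{\mathbf U}=1+c_2^22^{-a}\psi_2.$$
Hence the distributions of all the covariates are the same for every $(\theta,\Xi)$. Knowing $f_{\mathbf S}$ and $f_{\mathbf U}$ is of no help within this family.

*Step 3: Reduction to one sign.* Give $\theta$ the uniform distribution, independently of $\Xi$, and fix any design. For $j\in\mathcal J$, condition on all covariates, the external randomization, the other coordinates of $\theta$, and the other columns of $\Xi$.

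Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence of the conditional law of the revealed ages under $\theta_j=1$ from that under $\theta_j=-1$. The signs $\xi_k=\xi_{kj}$ are integrated out in both laws.

Suppose that $E(\mathrm{KL}_j)\le\frac12$ for all $j$. By Pinsker's and Jensen's inequalities, any guess of $\theta_j$ is then wrong with probability at least $\frac14$. The Bayes risk of any estimator is therefore at least $Jc_2^2\gamma^2/4$.

For this family we may assume that $0\le\hat g\le2$, so that $\Omega^c$ contributes at most $8e^{-J}$ to the Bayes risk. For large $J$ we conclude that

$$\sup_{\mathcal F}E\|\hat g-g\|^2\ge cJ^{-2\beta}. \tag{A.11}$$

*Step 4: Information in a sequential design.* Let group $k$ consist of the $N_k$ reference fish whose covariates lie in the support of $B_k$. Let $n_k$ be the number of them that are aged. Write $E_+$ for conditional expectation under $\theta_j=1$.

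**Lemma A.2.** *For every design,*

$$\mathrm{KL}_j\le Cn\sigma^2\gamma^2, \tag{A.12}$$

$$\mathrm{KL}_j\le C\sigma^4\gamma^2\sum_k(N_k-1)_+(1+\sigma^2N_k)E_+n_k. \tag{A.13}$$

*Proof.* The age distribution of a fish outside the groups depends on neither $\theta_j$ nor the $\xi_k$. Given the $\xi_k$ and $\theta_j=\pm1$, ages are independent, and fish $i$ in group $k$ has age density $f_i(1+\xi_ku_i^\pm)$. Here $f_i\ge\frac34$ is the density obtained by omitting the $(k,j)$ term from $f(\mathbf S_i,\cdot)$, and

$$u_i^\pm=c_2\sigma B_k(\mathbf S_i)(e_j\mp\gamma e_2)/f_i.$$

These functions satisfy

$$|u_i^\pm|\le\tfrac13,\quad \int f_iu_i^\pm=0,\quad \int f_i(u_i^\pm)^2\le C\sigma^2,\quad |u_i^+-u_i^-|\le C\sigma\gamma. \tag{A.14}$$

Adjoining the $\xi_k$ to the data can only increase the divergence. Given these signs, each revealed age contributes at most its chi-squared divergence, which is at most $C\sigma^2\gamma^2$. The chain rule gives (A.12).

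For (A.13), note that the design's choices are functions of the past and so do not enter the likelihood. Under either hypothesis, the $\xi_k$ therefore remain independent given the past. Their posterior means are
$$\mu_k^\pm=\tanh\Lambda_k^\pm,\qquad \Lambda_k^\pm=\sum_i\operatorname{artanh}u_i^\pm(T_i),$$
where the sum is over the fish of group $k$ aged so far. Put $\Delta_k=\Lambda_k^+-\Lambda_k^-$, so that $|\mu_k^+-\mu_k^-|\le|\Delta_k|$.

If fish $i$ of group $k$ is chosen next, its predictive density is $f_i(1+\mu_k^\pm u_i^\pm)$. By (A.14), the divergence contributed by this step is at most

$$C\int f_i(\mu_k^+u_i^+-\mu_k^-u_i^-)^2\le C\sigma^2\{\gamma^2(\mu_k^+)^2+\Delta_k^2\}.$$

This vanishes at the first visit to the group, and there are at most $(N_k-1)_+$ later visits. Hence, with maxima taken over time,

$$\mathrm{KL}_j\le C\sigma^2\sum_k(N_k-1)_+\,E_+\{\gamma^2\max(\mu_k^+)^2+\max\Delta_k^2\}. \tag{A.15}$$

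Under $\theta_j=1$, the process $\mu_k^+$ is a martingale that starts at 0 and moves only at visits to group $k$. Each increment is at most $2|u_i^+(T_i)|$ in absolute value, and so has conditional second moment at most $C\sigma^2$. Doob's inequality gives
$$E_+\max(\mu_k^+)^2\le C\sigma^2E_+n_k.$$

At such a visit, $\Delta_k$ changes by $d_i(T_i)$, where $d_i=\operatorname{artanh}u_i^+-\operatorname{artanh}u_i^-$. By the mean value theorem,

$$|d_i|\le C\sigma\gamma,\qquad |d_i-(u_i^+-u_i^-)|\le C\sigma\gamma\{(u_i^+)^2+(u_i^-)^2\}.$$

The conditional mean of the change is $\int f_id_i+\mu_k^+\int f_iu_i^+d_i$. By (A.14), the first term is $O(\sigma^3\gamma)$ and the second is $O(\sigma^2\gamma)$. Separating the drift from the martingale part, and applying Doob's inequality again, we obtain

$$E_+\max\Delta_k^2\le C\sigma^2\gamma^2E_+n_k+C\sigma^4\gamma^2E_+n_k^2\le C\sigma^2\gamma^2(1+\sigma^2N_k)E_+n_k.$$

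Substitution into (A.15) proves (A.13). ∎

*Step 5: Choice of $J$.* Note that $\sigma^4\gamma^2=c_1^2J^{-\nu}$. Put $N_{\max}=\max_kN_k$. Use (A.13) and $\sum_k n_k\le n$ when $\sigma^2N_{\max}\le1$, and (A.12) otherwise. This gives

$$E(\mathrm{KL}_j)\le Cc_1^2\,nJ^{-\nu}EN_{\max}. \tag{A.16}$$

Each $N_k$ is binomial with mean at most $N/D$. If $N\le D$, then $E\{N_k(N_k-1)(N_k+1)\}\le4(N/D)^2$. Using $n_k\le N_k$ in (A.13), we get

$$E(\mathrm{KL}_j)\le Cc_1^2\,N^2J^{-\nu-\kappa}\qquad(N\le D). \tag{A.17}$$

Finally, $\Pr(N_{\max}\ge b)\le D(N/D)^b/b!$ for integers $b\ge1$. Summing over $b$ shows that $EN_{\max}\le C(N/D+\log D)$ always, and that $EN_{\max}\le C$ if $N/D\le D^{-c}$.

Because $nN\le N^2$, at least one of the following three cases occurs.

(a) $J_*=n^{1/(\nu-2a)}$. Take $J=\lceil J_*\rceil$ and use (A.12).

(b) $J_*=N^{2/(\nu+\kappa)}\le n^{1/\nu}$. Then $\kappa\ge\nu$, since $n\le N$. With $J=\lceil J_*\rceil$ we have $D\ge N^{2\kappa/(\nu+\kappa)}\ge N$, and (A.17) applies.

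(c) $J_*=\max\{n^{1/\nu},(nN)^{1/(\nu+\kappa)}\}$. Take $J=\lceil\max\{J_*,(n\log n)^{1/\nu}\}\rceil$ and use (A.16). Here $nN/(DJ^\nu)\le1$ and $n(\log D)/J^\nu\le C$.

In each case $E(\mathrm{KL}_j)\le Cc_1^2$, which is at most $\frac12$ for small $c_1$. Also $J\le2J_*(\log n)^{1/\nu}$. Thus (A.11) gives the lower bound in (10).

The logarithm arises only in case (c). There, if $N>n^{\kappa/\nu+\epsilon}$, then $J_*\ge n^{1/\nu+\epsilon/(\nu+\kappa)}$, so that $J\asymp J_*$. If $N<n^{\kappa/\nu-\epsilon}$, then $J_*=n^{1/\nu}$, and we take $J=\lceil J_*\rceil$ instead. Now $N/D\le D^{-c}$, so (A.16) again gives $E(\mathrm{KL}_j)\le Cc_1^2$.

When $N=n$ and $\kappa\ne\nu$, one of these two conditions on $N$ holds for small $\epsilon$. When $N=n$ and $\kappa=\nu$, case (b) applies. ∎

### A.5 Proofs of the Corollaries

For Corollary 1, observe that $J_*^{-2\beta}$ is of order (2) when $N=n$. The upper bound follows by discarding the unaged reference fish. In the family (A.9), the covariates of those fish have a fixed distribution and are independent of the aged sample. They can thus be regarded as external randomization, and the lower bound for $N=n$ applies.

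For the remark that follows Corollary 1, repeat Section A.4 with $\kappa'$ in place of $\kappa$. The derivatives of $\psi_j$ and $B_k$, up to order $r$, are bounded by $Cj^{r/p}$ and $CD^{r/p}$. By (3), the corresponding derivatives of $f$ are bounded by
$$C\sum_jj^{r/p-a}|e_j(t)|+C\sigma D^{r/p}J^{1/2}.$$
Both terms are bounded when $D\asymp J^{\kappa'}$ and $\kappa'>1$. The rest of the argument is unchanged.

For Corollary 2, take $J=\lfloor n^{1/(\nu-2a)}\rfloor$, and let $D$ be the least power of $2^p$ that is at least $M/J^{2a}$. As $N\to\infty$, the projection $Q_D$ converges to the identity uniformly on the unit ball of the finite-dimensional space $K\operatorname{span}(e_1,\ldots,e_J)$. So (C2) implies (8) for $N\ge N_0(n,f)$. Moreover, $P\asymp nJ^{2a}\ge J^\nu$. The argument of Section A.3 now applies. ∎

### A.6 Proof of Theorem 2

Reducing the pool does not change $J_*$, because $J_*=n^{1/(\nu-2a)}$ whenever $N\ge n^{1+\kappa}$.

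In step 1 of the rule we have $D_0\ge C_1J_0^\kappa$ for large $n$. By (C2) and Lemma A.1, the smallest eigenvalue of $E\widehat G$ lies between $(4L)^{-2}J_0^{-2a}$ and $L^2J_0^{-2a}$. In this step $|EZ_k|\le L$ and $E|Z_k-EZ_k|^2\le LJ_0/\lambda\le L$. Hence
$$E\|\widehat G-E\widehat G\|_F^2\le CJ_0/n=o(J_0^{-4a}).$$
With probability tending to 1, therefore, $\zeta_0\asymp J_0^{-2a}$ and $|\hat a-a|\le C/\log n$.

Condition on such a pilot sample, which is independent of the remaining data. Then $j^{\hat a}\asymp j^a$ uniformly in $j\le n$. The proof of Proposition 1 uses (C2) and (8) only through (A.2) and the lower bound on the eigenvalues of $G$. These remain true, with different constants, when $\hat a$ replaces $a$. So the proposition holds for the runs in step 2, with $1/(32L^2)$ replaced by another positive constant.

Condition (6) forces $J\le n$ and $D\le N^2$. There are thus $O(\ell^2)$ runs, and for large $n$ their budgets total at most $n/2$. By (7), Markov's inequality, and a union bound, with probability $1-O(\ell^{-2})$ every admissible $\omega=(J,D)$ satisfies

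$$\|\hat g_\omega-g\|\le v_\omega+\ell^3J^{-\beta}. \tag{A.18}$$

Let $J^\circ$ be the largest power of 2 not exceeding $J_*$. Choose $D^\circ$ as in Section A.3, using $\hat a$, and put $\omega^\circ=(J^\circ,D^\circ)$. The calculation in that section gives $P\ge cJ_*^\nu/\ell^3$ and $\delta\le C\ell^7J_*^{1-2\beta}\to0$. So $\omega^\circ$ is among the runs, and it is admissible with probability tending to 1.

Put $v^\circ=v_{\omega^\circ}$ and $b^\circ=\ell^3(J^\circ)^{-\beta}$. Then $v^\circ+b^\circ\le C\ell^{9/2}J_*^{-\beta}$. By (A.18), $\Gamma_{\omega^\circ}\le v^\circ+2b^\circ$. The selected pair $\hat\omega=(\hat J,\hat D)$ therefore satisfies
$$v_{\hat\omega}+\Gamma_{\hat\omega}\le2v^\circ+2b^\circ.$$

If $\hat J\ge J^\circ$, then (A.18) gives $\|\tilde g-g\|\le2v^\circ+3b^\circ$. If $\hat J<J^\circ$, then

$$\|\tilde g-g\|\le\Gamma_{\hat\omega}+v^\circ+\|\hat g_{\omega^\circ}-g\|\le4v^\circ+3b^\circ.$$

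All of these bounds are uniform in $N$, $m$, and $\mathcal F$, which proves the theorem. ∎
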